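\documentclass{article}

\usepackage[letterpaper]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{float}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathcal{R}}
\newcommand{\inn}[1]{\langle #1 \rangle}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\basis}{\boldsymbol{e}}
\newcommand{\order}{\mathcal{O}}
\newcommand{\sik}{\sum_{i=1}^K}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{A Short Proof of Adaptivity in\\ Label Efficient Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit the problem of adapting to slowly varying losses when only $n$ out of $T$ loss vectors may be observed. Mitra and Gopalan bounded the regret of an optimistic mirror descent algorithm for this problem in terms of $Q^*$, the quadratic variation of the best of $K$ experts. We prove their inequality, for the same algorithm and with the same constants, by one induction and one variance computation. The proof needs no local norms, stability lemmas, Taylor expansions or convex conjugates, and it allows a wider range of learning rates. Tuning the learning rate gives regret $\order(\sqrt{Q^*T\log(KT)/n})$. The original statement writes $\log K$ in place of $\log(KT)$ in this rate. We show that, taken literally, this is false for the original algorithm, and that our proof does give it once the log-barrier is removed from the regularizer.
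\end{abstract}

\section{Introduction}

Online learning studies how to make a sequence of decisions that competes with the best fixed decision in hindsight. How well this can be done depends on how much the learner sees and on how erratic the losses are. Label efficient prediction \citep{lep} isolates the first issue by placing a budget on observations. Work on the second has produced regret bounds that scale with the variation of the losses, both under full information \citep{chiang,rakhlin,steinhardt,chen} and under bandit feedback \citep{hazan,wei}.

\citet{mitra} brought the two together. Their main result (Theorem~2 of the arXiv version, whose numbering we use) is a label efficient regret bound that depends on the variation of the best expert alone. Following \citet{wei}, they prove it by showing that consecutive iterates are close in a local norm, and they add a log-barrier to the regularizer for this purpose. We know of no other published proof of their theorem.

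This paper gives a proof in which the distance between iterates is never estimated. Our contributions are:
\begin{enumerate}
\item We prove the regret inequality of \citet{mitra} from two short lemmas (Theorem~\ref{thm:main}). The lower order terms that the original proof omits are accounted for, and the condition $\eta\le 1/(162K)$ is relaxed to $\eta\le 1/(6K)$.
\item We settle the logarithm in the tuned rate. For their algorithm, $\log(KT)$ suffices (Theorem~\ref{thm:main}) and $\log K$ does not, whatever the learning rate (Theorem~\ref{thm:lower}). Without the log-barrier, $\log K$ suffices (Theorem~\ref{thm:entropy}).
\end{enumerate}

\paragraph{Problem Setup and Notation}
There are $T$ rounds and $K$ experts, with $2\le K\le T$. An oblivious adversary fixes $\ell_1,\dots,\ell_T\in[0,1]^K$. In round $t$ the learner draws an expert $i_t$ from a distribution $x_t$ in the probability simplex $\Omega\subset\mathbb{R}^K$, and sees $\ell_t$ only if it asks to. Given a budget $1\le n\le T$, we set $\epsilon=n/T$. As in \citet{mitra}, queries are counted in expectation. Let $i^*$ be an expert of least total loss, and put
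\[
R_T=\sum_{t=1}^T(\ell_{t,i_t}-\ell_{t,i^*}),\qquad
Q^*=\sum_{t=1}^T\Big(\ell_{t,i^*}-\frac1T\sum_{s=1}^T\ell_{s,i^*}\Big)^2 .
\]
We write $D_\R(u,x)=\R(u)-\R(x)-\inn{\nabla\R(x),u-x}$ for the Bregman divergence of $\R$, and $[s]=\{1,\dots,s\}$. Vectors are squared coordinatewise, logarithms are natural, and $0\log0=0$.

\section{Key Ideas and Algorithms}\label{sec:alg}

\paragraph{Optimistic OMD}
The algorithm is optimistic online mirror descent (OMD) \citep{chiang,rakhlin} with a second order correction \citep{steinhardt,wei}. It forms a guess $m_t$ of the coming loss, called the message, and afterwards an unbiased estimate $\tilde\ell_t$. With $d_t\in\{0,1\}$ indicating a query, the scaled error of the message and the correction are
\[
g_t=\epsilon(\tilde\ell_t-m_t)=d_t(\ell_t-m_t)\in[-1,1]^K,\qquad a_t=6\eta g_t^2 .
\]
The regularizer is
\begin{equation}\label{eq:reg}
\R(x)=\frac1\eta\sik x_i\log x_i-\frac{\lambda}{\eta K}\sik\log x_i,\qquad \lambda\ge0.
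\end{equation}
\citet{mitra} take $\lambda=1$, and $\lambda=0$ is plain negative entropy.

\paragraph{Challenges \& Our Approach}
The usual analysis bounds the cost of moving from one iterate to the next by a quadratic form in $g_t+a_t$, expands this form, and absorbs it into $\inn{x_t,a_t}$. Later treatments bound the same cost by maximizing over the next iterate (see, for example, \citealp[Appendix~D]{dann}), which is shorter but leaves the expansion and absorption in place. Lemma~1 of \citet{chen} gives a bound of the required type, but for weighted entropy and with $32$ in place of $6$ in the correction. For negative entropy, \citet{steinhardt} argue through the closed form of the convex conjugate, which is not available for the hybrid regularizer.

We instead induct on the regret bound itself, for all comparators at once. The slack in the bound against any comparator after round $t$ is at least the slack against $x_t$ before round $t$. This follows from two scalar inequalities:
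\begin{equation}\label{eq:scalar}
z+z^2\ge-\log(1-z)\quad(z\le\tfrac12),\qquad\qquad
b\log\frac bc\ge b-c\quad(b\ge0,\ c>0).
\end{equation}
The first holds because $z+z^2+\log(1-z)$ vanishes at $0$ and has derivative $z(1-2z)/(1-z)$. The second is $\log v\le v-1$. The first moves $g_t+a_t$ inside the logarithm of a relative entropy, and the second then removes the comparator. Of the log-barrier, this step uses only convexity. Table~\ref{table:compare} compares the two proofs of the theorem.

The ingredients are known. The first inequality in \eqref{eq:scalar} is the one behind the Prod algorithm \citep{prod}. The induction is of the be-the-leader type \citep{kalai,joulani}, applied to mirror descent in its follow-the-regularized-leader form \citep{mcmahan}. It can be read as a primal version of the argument of \citet{steinhardt}, and for $\lambda=0$ it gives their bound up to the constant in $a_t$. Letting the correction at the new point pay for the step is an idea also used by \citet{jacobsen}. What we add is the observation that, combined in this way, they make the stability analysis of the hybrid regularizer unnecessary.

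\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{p{3cm}p{6cm}p{4.2cm}}
\toprule
\textsc{Step} & \citet{mitra} & \textsc{This work}\\ \midrule
Regret inequality & Lemma 1, under a stability condition & One induction (Lemma~\ref{lem:regret})\\
Stability condition & Lemmas 13--16, using local norms, an ellipsoid and two Taylor expansions & Not needed\\
Error of the messages & Three lemmas cited from \citet{hazan} and \citet{wei} & One variance computation (Lemma~\ref{lem:reservoir})\\
\bottomrule
\end{tabular}
\caption{What the two proofs of the main theorem use}
\label{table:compare}
\end{table}

\paragraph{Reservoir Sampling}
Messages are produced as in \citet{hazan}, with a reservoir of capacity $k=\lceil\log T\rceil$. The first $k$ rounds offered to the reservoir are stored. For $j>k$, the $j$th round offered replaces a uniformly chosen stored round with probability $k/j$, using fresh randomness. After $j\ge k$ offers, the contents are a uniformly random $k$-subset of the rounds offered \citep{vitter}. Let $S_t\subseteq[t-1]$ be the contents at the start of round $t$. The message $m_t$ is the average of $\ell_s$ over $s\in S_t$, or $0$ if $S_t$ is empty.

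\citet{mitra} leave the reservoir steps out of their pseudocode, so we cover both natural implementations. One offers every round and looks at a loss only when it is stored, which takes the roughly $k(1+\log T)$ observations that they allocate. The other offers only the rounds with $d_t=1$ and takes no extra observations. Both satisfy:
\begin{itemize}
\item[(R1)] At most $k$ rounds $t$ have $d_t=1$ and $|S_t|<k$.
\item[(R2)] Given $|S_t|=k$, the set $S_t$ is a uniformly random $k$-subset of $[t-1]$.
\end{itemize}
For the second implementation, (R2) holds because the law of the set of rounds offered is invariant under permutations of $[t-1]$.

\subsection{Main Algorithm}

With $\lambda=1$, the following is Algorithm~1 of \citet{mitra}.

\begin{algorithm}[H]
\caption{\textsc{Optimistic OMD for Label Efficient Prediction}}\label{algo:main}
\begin{algorithmic}[1]
\State \textbf{Input:} $\eta$, $\epsilon$, and $\R$ from \eqref{eq:reg}
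\State $x_1'=\argmin_{x\in\Omega}\R(x)=\one/K$
\For{$t=1,\dots,T$}
\State Read $m_t$ from the reservoir
\State $x_t=\argmin_{x\in\Omega}\{\inn{x,\epsilon m_t}+D_\R(x,x_t')\}$
\State Play $i_t\sim x_t$, draw $d_t\sim\operatorname{Bern}(\epsilon)$ independently of the past, and query $\ell_t$ if $d_t=1$
\State Set $\tilde\ell_t=m_t+d_t(\ell_t-m_t)/\epsilon$ and $a_t=6\eta\epsilon^2(\tilde\ell_t-m_t)^2$
\State $x_{t+1}'=\argmin_{x\in\Omega}\{\inn{x,\epsilon\tilde\ell_t+a_t}+D_\R(x,x_t')\}$
\State Update the reservoir
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Results and Analysis}\label{sec:analysis}

We begin with a regret inequality that holds for every outcome of the learner's randomness. Complete proofs for this section are in Appendix~\ref{app:main}.

\begin{lemma}\label{lem:regret}
Let $\lambda\ge0$ and $0<\eta\le1/2$. For every $u\in\Omega$ with $\R(u)<\infty$, Algorithm~\ref{algo:main} satisfies
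\[
\epsilon\sum_{t=1}^T\inn{x_t-u,\tilde\ell_t}\le\R(u)-\R(x_1')+\sum_{t=1}^T\inn{u,a_t}.
\]
\end{lemma}

\noindent
When $u$ is concentrated on $i^*$, the last sum measures how well the messages predict the best expert. This is where $Q^*$ enters.

\begin{lemma}\label{lem:reservoir}
The reservoir messages satisfy $\Ex\big[\sum_{t=1}^T g_{t,i^*}^2\big]\le k+3\epsilon Q^*$.
\end{lemma}

\noindent
The main theorem follows by choosing $u$.

\begin{theorem}\label{thm:main}
For $\lambda=1$ and $0<\eta\le1/(6K)$, Algorithm~\ref{algo:main} satisfies
\begin{equation}\label{eq:main}
\Ex[R_T]\le\frac{\log K+\log T}{\epsilon\eta}+18\eta Q^* .
\end{equation}
If $\epsilon Q^*\ge2K^2\log(KT)$, then the choice $\eta=\sqrt{\log(KT)/(18\epsilon Q^*)}$ is allowed and gives
\begin{equation}\label{eq:tuned}
\Ex[R_T]\le6\sqrt{\frac{2Q^*T\log(KT)}{n}} .
\end{equation}
\end{theorem}

\noindent
\citet{mitra} assume $\eta\le1/(162K)$ and $\epsilon Q^*\ge1458K^2\log(KT)$, which imply our two conditions. They write the tuned rate as $\order(\sqrt{Q^*T\log K/n})$. This agrees with \eqref{eq:tuned} if $T$ is polynomial in $K$, or if factors of $\log T$ are suppressed, as in their Table~2. Section~\ref{sec:lower} shows that for their algorithm it cannot hold with an absolute constant. The same two lemmas do give that rate, under a much weaker condition, if the barrier is dropped.

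\begin{theorem}\label{thm:entropy}
Suppose $\epsilon Q^*\ge\lceil\log T\rceil$. For $\lambda=0$ and $\eta=\sqrt{\log K/(24\epsilon Q^*)}$, Algorithm~\ref{algo:main} satisfies
\[
\Ex[R_T]\le10\sqrt{\frac{Q^*T\log K}{n}} .
\]
\end{theorem}

\section{Lower Bounds}\label{sec:lower}

We now show that the $\log T$ in \eqref{eq:tuned} comes from the algorithm, so that no analysis can remove it. With a small learning rate, the barrier keeps mass of order at least $1/t$ on a bad expert. With a large one, the correction overpenalizes the best expert. The proof is in Appendix~\ref{app:lower}, and nothing in Section~\ref{sec:analysis} depends on it.

\begin{theorem}\label{thm:lower}
Let $K=2$, $n=T$ and $\lambda=1$. For all sufficiently large $T$ there is a loss sequence with $\epsilon Q^*\ge1458K^2\log(KT)$ and $Q^*=\order(\log T)$ on which Algorithm~\ref{algo:main} has $\Ex[R_T]\ge\frac18\log T$ for every $\eta>0$.
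\end{theorem}

\noindent
On these sequences $\sqrt{Q^*T\log K/n}$ is only $\order(\sqrt{\log T})$, while \eqref{eq:tuned} is tight up to a constant.

\section{Conclusion}

The best-expert variation bound for label efficient prediction follows from the Prod inequality and the variance of a sample mean. The log-barrier is not needed for it, and in the worst case it costs a factor of order $\sqrt{\log T}$. Like the original theorem, our tuned bounds assume that $Q^*$ is known when $\eta$ is chosen.

\appendix

\section{Label Efficient Prediction Main Proofs}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:regret}]
Since $\R$ has infinite slope at the boundary of $\Omega$, all iterates have positive coordinates. The gradient of each objective in Algorithm~\ref{algo:main} at its minimizer is therefore a multiple of $\one$. Adding these conditions for $x_1',\dots,x_t'$ and $x_t$ gives
\begin{equation}\label{eq:opt}
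\nabla\R(x_t)+\sum_{s<t}(\epsilon\tilde\ell_s+a_s)=-\epsilon m_t+c_t\one\qquad\text{for some }c_t\in\mathbb{R}.
\end{equation}
Let $F_t(u)$ be the slack in the claimed bound before round $t$:
\[
F_t(u)=\R(u)-\R(x_1')+\sum_{s<t}\Big(\inn{u,a_s}-\epsilon\inn{x_s-u,\tilde\ell_s}\Big).
\]
We have $F_1\ge0$ on $\Omega$ by the choice of $x_1'$. We show that $F_{t+1}(u)\ge F_t(x_t)$ for every $u$, so that $F_{T+1}\ge0$ by induction.

The function $F_t-\R$ is affine, and the left side of \eqref{eq:opt} is $\nabla F_t(x_t)$. By the definition of $D_\R$,
\[
F_t(u)=F_t(x_t)+\epsilon\inn{x_t-u,m_t}+D_\R(u,x_t).
\]
As the barrier is convex, $D_\R(u,x_t)$ is at least the divergence of the entropy term, which is $\frac1\eta\sum_iu_i\log(u_i/x_{t,i})$. Put $z=\eta g_t$, so that $z_i\le\frac12$ and $\eta a_{t,i}\ge z_i^2$. Adding the term of round $t$ to $F_t(u)$ and using the two inequalities \eqref{eq:scalar} in turn, we get
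\begin{align*}
\eta\big(F_{t+1}(u)-F_t(x_t)\big)
&=\eta D_\R(u,x_t)+\inn{u,z+\eta a_t}-\inn{x_t,z}\\
&\ge\sik u_i\log\frac{u_i}{x_{t,i}(1-z_i)}-\inn{x_t,z}\\
&\ge\sik\big(u_i-x_{t,i}(1-z_i)\big)-\inn{x_t,z}=0.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reservoir}]
Write $y_t=\ell_{t,i^*}$, let $\bar y_s$ be the mean of $y_1,\dots,y_s$, and let $V_s=\sum_{r\le s}(y_r-\bar y_s)^2$. Since the mean minimizes the sum of squared deviations, we have the identity of \citet{welford},
\[
V_{s+1}=\min_{c}\big\{V_s+s(c-\bar y_s)^2+(y_{s+1}-c)^2\big\}=V_s+\frac{s}{s+1}(y_{s+1}-\bar y_s)^2 .
\]
In particular $0=V_1\le\dots\le V_T=Q^*$.

Given $|S_{s+1}|=k$, property (R2) says that $m_{s+1,i^*}$ is the average of $k$ draws without replacement from $y_1,\dots,y_s$. Each draw has mean $\bar y_s$ and variance $V_s/s$, and distinct draws have covariance $-V_s/(s(s-1))\le0$. Hence
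\[
\Ex\big[(y_{s+1}-m_{s+1,i^*})^2\,\big|\,|S_{s+1}|=k\big]\le(y_{s+1}-\bar y_s)^2+\frac{V_s}{ks}\le2(V_{s+1}-V_s)+\frac{V_s}{ks}.
\]
Now $g_{t,i^*}^2=d_t(y_t-m_{t,i^*})^2$, and $d_t$ is independent of $S_t$. By (R1), the rounds with $|S_t|<k$ contribute at most $k$ in total. Therefore
\[
\Ex\Big[\sum_{t=1}^Tg_{t,i^*}^2\Big]\le k+\epsilon\sum_{s=1}^{T-1}\Big(2(V_{s+1}-V_s)+\frac{V_s}{ks}\Big)\le k+\epsilon Q^*\Big(2+\frac{\log T}{k}\Big)\le k+3\epsilon Q^*.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use the same comparator as \citet{mitra}, namely $u=(1-\frac1T)\basis_{i^*}+\frac1{KT}\one$. Its entropy term is nonpositive, $u_{i^*}\ge1/K$, and its other $K-1$ coordinates equal $1/(KT)$. Thus
\[
\R(u)\le\frac{\log(KT)}{\eta}-\frac{\log T}{K\eta},\qquad\text{while}\qquad\R(x_1')=0 .
\]
Take expectations in Lemma~\ref{lem:regret}. Since $\tilde\ell_t$ is unbiased given the past, the left side becomes $\epsilon\sum_t(\Ex[\ell_{t,i_t}]-\inn{u,\ell_t})$. Every $v\in[0,1]^K$ satisfies $\inn{u,v}\le v_{i^*}+1/T$. Applying this to $\ell_t$ and $g_t^2$, and then Lemma~\ref{lem:reservoir}, gives
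\[
\epsilon\,\Ex[R_T]\le\frac{\log(KT)}{\eta}+18\eta\epsilon Q^*+\Big[\epsilon+6\eta(k+1)-\frac{\log T}{K\eta}\Big].
\]
Because $6\eta\le1/K\le1/2$, $k\le1+\log T$ and $T\ge2$, the bracket is at most $2+\frac12\log T-6\log T<0$. This proves \eqref{eq:main}. Finally, $\eta=\sqrt{\log(KT)/(18\epsilon Q^*)}$ is at most $1/(6K)$ exactly when $\epsilon Q^*\ge2K^2\log(KT)$, and substituting it gives \eqref{eq:tuned}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
Since $\log K\le k\le\epsilon Q^*$, we have $\eta\le1/2$. Lemma~\ref{lem:regret} with $u=\basis_{i^*}$ and Lemma~\ref{lem:reservoir} give
\[
\Ex[R_T]\le\frac{\log K}{\epsilon\eta}+\frac{6\eta(k+3\epsilon Q^*)}{\epsilon}\le\frac{\log K}{\epsilon\eta}+24\eta Q^*=\sqrt{\frac{96\,Q^*T\log K}{n}}.\qedhere
\]
\end{proof}

\section{Lower Bound Proofs}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $q=\lceil11664\log(2T)\rceil$, and take $T$ large enough that $T\ge2q+1$. Set $\ell_t=(1,1)$ for $t\le q$ and $\ell_t=(0,1)$ for $t>q$. Then $i^*=1$ and $Q^*=q(1-q/T)\in[q/2,q]$, so both conditions on $Q^*$ hold. As $\epsilon=1$, we have $\tilde\ell_t=\ell_t$, and the two implementations of the reservoir coincide.

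Write $p_t=x_{t,2}$, so that $\Ex[R_T]=\sum_{t>q}\Ex[p_t]$. Up to round $q$ the experts receive equal losses and equal corrections. For $s>q$ we have $m_{s,2}=1$, $a_{s,2}=0$ and $a_{s,1}=6\eta m_{s,1}^2$. Subtracting the two coordinates of \eqref{eq:opt} gives, for $t>q$,
\begin{equation}\label{eq:phi}
\phi(p_t)=\eta\Big(t-q-m_{t,1}-6\eta\sum_{q<s<t}m_{s,1}^2\Big),
\quad\text{where}\quad
\phi(p)=\log\frac{1-p}{p}+\frac1{2p}-\frac1{2(1-p)} .
\end{equation}
For $p\le\frac12$ we have $\phi(p)\ge\frac1{2p}-1$. Hence, for all $p\in(0,1)$ and $c\ge0$,
\begin{equation}\label{eq:invert}
\phi(p)\le c\quad\Longrightarrow\quad p\ge\frac1{2(1+c)} .
\end{equation}

\emph{Case $\eta\le1$.} Here \eqref{eq:phi} gives $\phi(p_t)\le t-q$, so $p_t\ge1/(4(t-q))$ by \eqref{eq:invert}. Summing over $t>q$ yields $\Ex[R_T]\ge\frac14\log(T-q)\ge\frac18\log T$.

\emph{Case $\eta>1$.} Fix $t$ with $q+2\le t\le2q+1$, and let $Y\in[0,1]$ be the average of $m_{s,1}^2$ over $q<s<t$. For these $s$ the reservoir is full, so $\Ex[m_{s,1}]=q/(s-1)$ by (R2). Jensen's inequality then gives
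\[
\Ex[Y]\ge\frac1{t-q-1}\sum_{s=q+1}^{t-1}\frac{q^2}{s(s-1)}=\frac q{t-1}\ge\frac12 .
\]
Since $\Ex[Y]\le\frac13+\frac23\PP(Y\ge\frac13)$, the event $Y\ge\frac13$ has probability at least $\frac14$. On this event
\[
6\eta\sum_{q<s<t}m_{s,1}^2\ge2(t-q-1)\ge t-q,
\]
so $\phi(p_t)\le0$ by \eqref{eq:phi}, and $p_t\ge\frac12$ by \eqref{eq:invert}. Thus $\Ex[p_t]\ge\frac18$ for each of these $q$ values of $t$, and $\Ex[R_T]\ge q/8\ge\frac18\log T$.
\end{proof}

\end{document}
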